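# The Cost of Removing Free Fall from a Quadrotor's Desired Vector Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** A desired velocity field prescribes a quadrotor's thrust direction, except at points where it commands free fall. Such points can survive every $C^1$-small change of the field. We ask how far a smooth time-invariant field on a compact constraint set is from one that can be followed exactly with positive thrust and tilt rate at most $\Omega$. With no prescribed upper limit on thrust, and under a generic nondegeneracy condition, we prove that the uniform distance is $(c_*\Lambda+o(1))/\Omega$ as $\Omega\to\infty$. Here $c_*$ is a universal constant, and $\Lambda$ is the highest thrust level at which free-fall points of nonzero total index can be enclosed. The lower bound applies to every family of flights that depends continuously on the initial position, although each flight taken alone can achieve an error of $O(\Omega^{-2})$. The modified field preserves a robust control barrier function condition, up to an arbitrarily small change of constants. From small initial tracking errors, it yields safe solutions that exist for all time.

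## I. Introduction

Vector fields are a convenient way to tell a quadrotor what to do from every position [2]. They also carry safety guarantees, since a barrier condition on the field passes to a vehicle that tracks it sufficiently well [3]. Mirtaba and Cohen [1] recently developed this approach with two reduced-attitude controllers. Both become singular when the thrust vanishes, so their guarantees are stated on the maximal interval of existence. The hierarchical construction of de Sa and Ames [4] assumes that the commanded force does not vanish.

For reference trajectories, this singularity was addressed by Willebeek-LeMair and Woolsey [5]. They show that a reference whose thrust reverses through zero cannot be tracked exactly, and they achieve practical tracking of every smooth reference without a rate limit. A vector field poses a different problem. Along one trajectory, the required thrust traces a curve in $\mathbb R^3$, which a small perturbation moves off the origin. For a field, it is a map from $\mathbb R^3$ to $\mathbb R^3$, whose zeros carry a degree. Even the linear go-to-goal field has such a zero. Topological conditions for stabilization and safety [6], [7] determine when a task is impossible, but do not measure how closely it can be approximated.

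In this paper, we ask how much a desired field must be changed before a quadrotor can follow it exactly. To our knowledge, this question has not been studied. For time-invariant fields on compact sets, with nonnegative thrust and a large tilt-rate limit, we:

1. prove a lower bound on the error of every continuous family of flights;
2. match it, including the constant, for nondegenerate fields, and show that individual flights do better by a full order in the rate;
3. use the modified field to obtain complete, safe solutions for the dynamic extension controller of [1] from small initial errors.

Three ingredients come from other subjects. The level $\Lambda$ is a version of the robustness of zeros studied in computational topology [8], [9]. Joining zeros by thin tubes that carry one unit of degree is the dipole construction of Brezis, Coron and Lieb [10]. Changing a derivative through a small, fast perturbation is the idea of convex integration [11]. Our contribution is to carry out such a construction under the quadrotor dynamics and determine its exact asymptotic cost.

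## II. Preliminaries and Problem Formulation

This section introduces the model and the quantities in our bounds. We write $|\cdot|$ for the Euclidean norm, $\hat x=x/|x|$, $x_+=\max\{x,0\}$, and $b_3=(0,0,1)$. We use the Brouwer degree and the standard transversality theorems [12]. We also use Hopf's theorem that a degree-zero map $S^2\to S^2$ extends continuously over the ball.

### A. Reduced Attitude Model

With thrust direction $n\in S^2$ and mass-normalized thrust $T$, the model of [1] is
$$
\dot p=v,\qquad \dot v=Tn-gb_3,\qquad \dot n=\omega\times n. \tag{1}
$$
An *$\Omega$-flight* is an absolutely continuous solution with locally integrable $T\ge0$ and tilt rate $|\dot n|\le\Omega$. The constraint set $\mathcal C=\{p:h(p)\ge0\}$ is nonempty and compact, where $h$ is smooth and has zero as a regular value.

### B. Flyable Fields and Free-Fall Points

All desired fields below are smooth and time-invariant on $\mathbb R^3$. Keeping $v=u(p)$ in (1) requires $Tn=F_u(p)$, where
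$$
F_u:=Du\,u+gb_3 .
$$
The zeros of $F_u$ are the *free-fall points* of $u$. Note that $u\ne0$ at each of them.

**Definition 1.** A field $u$ is *$\Omega$-flyable* if $F_u\neq0$ and $|D\hat F_u\,u|\le\Omega$ on $\mathcal C$.

Within $\mathcal C$, the integral curves of such a field are $\Omega$-flights with $n=\hat F_u(p)$. From now on, $v_d$ is the desired field and $a:=F_{v_d}$.

**Definition 2.** An *enclosure* is an open set $U$ with $\overline U\subset\operatorname{int}\mathcal C$, with $a\ne0$ on $\partial U$, and with $\deg(a,U,0)\ne0$. We set
$$
\Lambda_U:=\min_{\partial U}|a|,\qquad \Lambda:=\sup_U\Lambda_U,
$$
and $\Lambda:=0$ if there is no enclosure.

**Definition 3.** The field $v_d$ is *nondegenerate* if it has finitely many zeros in $\mathcal C$, and every free-fall point in $\mathcal C$ is interior and has $\det Da\ne0$. The sign of this determinant is the *index* of the point.

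For a nondegenerate field, $\Lambda>0$ exactly when $\mathcal C$ contains a free-fall point. The next lemma shows that nondegeneracy is generic.

**Lemma 1.** *For any $v_d$ and almost every $(b,A)\in\mathbb R^3\times\mathbb R^{3\times3}$, the field $u(p)=v_d(p)+b+Ap$ is nondegenerate.*

*Proof.* Suppose $F_u(p_0)=0$. Adding $A_1(p-p_0)$ to $u$ changes $F_u(p_0)$ by $A_1u(p_0)$, which is arbitrary because $u(p_0)\neq0$. Likewise, varying $b$ changes the value of $u$ arbitrarily. By parametric transversality, for almost all parameters zero is a regular value of $u$, of $F_u$, and of $F_u|_{\partial\mathcal C}$. The last map has a two-dimensional domain, so it has no zeros. ∎

### C. Problem Formulation

Our objective is to determine, for large $\Omega$, the distance
$$
E(\Omega):=\inf\Big\{\max_{\mathcal C}|u-v_d| \;:\; u\text{ is }\Omega\text{-flyable}\Big\}.
$$
The answer involves the constant
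$$
c_*:=\inf_y\ \operatorname*{ess\,sup}_{0\le\phi\le\pi/2}\sqrt{y(\phi)^2+\big(\cos\phi-y'(\phi)\big)_+^2}, \tag{2}
$$
where $y$ ranges over absolutely continuous functions with $y(0)\ge\pi/2$. The initial condition and the choice $y\equiv\pi/2$ give $\pi/2\le c_*\le\sqrt{1+\pi^2/4}$. A series computation for equation (7) below suggests $c_*\approx1.79$. No proof uses this numerical value.

## III. Vector Field Following Under a Rate Limit

In this section, we first show that an enclosure forces some flight to turn its thrust directly against the commanded direction, and we bound the resulting error. We then construct fields that attain this bound.

### A. Lower Bound

The following theorem does not require nondegeneracy.

**Theorem 1.** *Let $U$ be an enclosure. There are constants $K,\Omega_0$ with the following property. Let $\Omega\ge\Omega_0$, and for each $q\in\overline U$ let $(p_q,v_q,n_q)$ be an $\Omega$-flight on $[0,2\pi/\Omega]$ with $p_q(0)=q$. If $q\mapsto n_q(\pi/\Omega)$ is continuous, then one of these flights, before leaving $\mathcal C$, reaches an error*
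$$
|v_q-v_d(p_q)|\ \ge\ \frac{c_*\Lambda_U}{\Omega}-\frac{K}{\Omega^2}. \tag{3}
$$

*Proof.* There is a point $q\in\partial U$ with $n_q(\pi/\Omega)=-\hat a(q)$. Otherwise, the linear homotopy between $a$ and $q\mapsto n_q(\pi/\Omega)$ would have no zero on $\partial U$, and a map into $S^2$ would have nonzero degree on $U$ and hence a zero. Fix this $q$, drop the subscript, and write $\hat a=\hat a(q)$.

The error $e=v-v_d(p)$ satisfies
$$
\dot e=Tn-a(p)-Dv_d(p)e .
$$
We may assume that $|e|\le c_*\Lambda_U/\Omega$ until the flight leaves $\mathcal C$, since otherwise (3) holds. The speed is then bounded independently of $\Omega\geq1$. Thus, for large $\Omega$, the flight stays in $\mathcal C$ and $|p-q|=O(1/\Omega)$.

Set $\tau=\Omega t-\pi$ and $W=\Omega e/|a(q)|$. On $[-\pi,\pi]$,
$$
W'=\theta n-\hat a+\Delta,\qquad \theta\ge0,\quad |n'|\le1,\quad n(0)=-\hat a, \tag{4}
$$
where $|\Delta|\le\eta:=K_1/\Omega$, and $K_1$ depends only on $v_d$, $\mathcal C$ and $U$. Let $c=\max|W|$.

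For $|\tau|\le\pi/2$ we have $n\cdot\hat a\le0$. Therefore
$$
\hat a\cdot W(-\pi/2)-\hat a\cdot W(\pi/2)\ge\pi(1-\eta).
$$
Reversing time and changing the sign of $W$ preserves (4). We may thus assume that $-\hat a\cdot W(\pi/2)\ge\frac\pi2(1-\eta)$.

For $\phi=\tau-\pi/2\in[0,\pi/2]$, define a unit vector $m$ by
$$
m'=(n\times n')\times m,\qquad m|_{\phi=0}=\hat a .
$$
Since $n$ solves the same linear equation, $m\cdot n$ is constant and hence nonpositive. Moreover, $m'\perp m$ and $|m'|\le1$, so $m\cdot\hat a\ge\cos\phi$. It follows that $y=-m\cdot W$ satisfies
$$
y'\ge\cos\phi-\eta-\sqrt{c^2-y^2}.
$$
The function $\tilde y=y+\eta(\pi/2+\phi)$ is admissible in (2). It satisfies $(\cos\phi-\tilde y')_+\le\sqrt{c^2-y^2}$ and $|\tilde y-y|\le\pi\eta$. Hence $c_*\le c+\pi\eta$. Since $\max|e|\ge c\Lambda_U/\Omega$, we obtain (3). ∎

**Remark 1.** Theorem 1 covers time-varying and dynamic controllers whenever the resulting flights depend continuously on the initial position. Its first step also shows that any field without free-fall points in $\mathcal C$ has thrust opposite to $a$ somewhere on the boundary of every enclosure. When $\Lambda>0$, such a field cannot be arbitrarily $C^1$-close to $v_d$.

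### B. Construction of Flyable Fields

We will join the free-fall points to one another, or to the exterior of $\mathcal C$, by arcs. Flights that cross an arc perform a fast flip. Three lemmas provide the flips, the arcs, and the modification at the ends of the arcs.

For a smooth, compactly supported $W:\mathbb R^2\to\mathbb R^3$, write
$$
G:=b_3+\partial_\tau W,\qquad W_\ell(\tau,\sigma):=\ell\,W(\tau/\ell,\sigma/\ell). \tag{5}
$$
If $G$ never vanishes, then $\hat G$ has a degree as a map $\mathbb R^2\cup\{\infty\}\to S^2$.

**Lemma 2.** *For every $c>c_*$ and either choice of sign, there is such a $W$ with*
$$
|W|\le c,\qquad G\ne0,\qquad |\partial_\tau\hat G|<1,\qquad \deg\hat G=\pm1. \tag{6}
$$

*Proof.* **Step 1: One flip.** Fix $c_1\in(c_*,c)$ and consider
$$
y'=\cos\phi-\sqrt{c_1^2-y^2},\qquad y(0)=\pi/2. \tag{7}
$$
A competitor in (2) with value below $c_1$ is a supersolution of (7). By comparison, $y$ stays bounded away from $c_1$. Writing $y=c_1\cos\chi$ with $0<\chi<\pi$ gives
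$$
\chi'=1-\frac{\cos\phi}{c_1\sin\chi}\le1,\qquad \chi(0)<\frac\pi2 .
$$
Thus $y$ also stays away from $-c_1$, and the solution exists on $[0,\pi/2]$. The angle $\psi=\phi-\chi$ is nondecreasing and lies in $(-\pi/2,\pi/2)$.

Let $N_0(\tau)=(\sin\tau,0,-\cos\tau)$ for $|\tau|\le\pi$, and define
$$
\begin{aligned}
&W_0=(-c_1\sin\chi(0),\,0,\,-\tau), &&T_0=0, &&0\le\tau<\pi/2,\\
&W_0=c_1(\sin\psi,\,0,\,-\cos\psi), &&T_0=\frac{\cos\psi}{\sin\chi}, &&\tau=\pi/2+\phi .
\end{aligned}
$$
Extend these to $[-\pi,\pi]$ with $T_0$ and the first component of $W_0$ even, and the other components odd. Then $W_0$ is continuous, $|W_0|\le c_1$, and $T_0\ge0$. Using $c_1\psi'=\cos\phi/\sin\chi$ and $\sin\chi=\sin(\phi-\psi)$, we find
$$
W_0'=T_0N_0-b_3 .
$$

**Step 2: A family of degree $\pm1$.** Let $\kappa(\sigma)\in[0,1]$ be continuous, equal to $1$ for $|\sigma|\le\pi+1$ and to $0$ for $|\sigma|\ge\pi+2$. With $\vartheta=\arcsin(\sin\tau)$, set
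$$
N(\tau,\sigma)=\begin{cases}
(\sin\tau,\ \cos\tau\sin\sigma,\ -\cos\tau\cos\sigma), & |\sigma|\le\pi,\ |\tau|\le\pi/2,\\
N_0(\tau), & |\sigma|\le\pi,\ \pi/2\le|\tau|\le\pi,\\
(\sin\kappa\vartheta,\ 0,\ \cos\kappa\vartheta), & |\sigma|\ge\pi,\ |\tau|\le\pi,\\
b_3, & |\tau|\ge\pi .
\end{cases}
$$
This map is continuous, $1$-Lipschitz in $\tau$, and equal to $b_3$ outside a compact set. The point $(0,1,0)$ has one preimage, which is regular. Hence $N$ has degree $\pm1$.

On $[-\pi,\pi]$, let $W_1=(\frac\pi2\operatorname{sgn}\tau-\tau)b_3$ and $T_1=\pi\delta_0$, where $\delta_0$ is the Dirac mass. For $|\tau|>\pi$, continue $W_0,W_1$ by their endpoint values and set $T_0=T_1=1$. Choose a smooth $\nu(\sigma)\in[0,1]$, equal to $0$ for $|\sigma|\le\pi$ and to $1$ for $|\sigma|\ge\pi+1$. Put
$$
(\bar W,\bar T)=(1-\nu)(W_0,T_0)+\nu(W_1,T_1).
$$
Where $\nu<1$, we have $N=N_0$ for $\pi/2\le|\tau|\le\pi$. Where $\nu>0$, we have $N(0,\sigma)=b_3$. Consequently, for each $\sigma$,
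$$
\partial_\tau\bar W=\bar TN-b_3\ \text{ as measures},\qquad |\bar W|\le c_1 .
$$

**Step 3: Smoothing.** Mollify $N$ in both variables at a small scale $\eta$, and normalize the result to obtain $N^\eta$. As $\eta\to0$, we have $N^\eta\to N$ uniformly and $|\partial_\tau N^\eta|\le1+o(1)$.

Mollify $\bar T$ in $\tau$, and add $\eta$ times a nonnegative bump function of $\tau$ that is positive exactly on $(-4,4)$. This gives a smooth $T^\eta>0$. Define
$$
W^\eta(\tau,\sigma)=\bar W(-4,\sigma)+\int_{-4}^{\tau}(T^\eta N^\eta-b_3)\,d\tau' .
$$
The map $N$ is uniformly continuous, and the mass of $\bar T$ on $[-5,5]$ is bounded uniformly in $\sigma$. Hence $W^\eta$ differs uniformly by $o(1)$ from the $\tau$-mollification of $\bar W$. In particular, $|W^\eta|\le c_1+o(1)$. Also, $\partial_\tau W^\eta=0$ for $|\tau|\ge4$, and $W^\eta$ is parallel to $b_3$ for $|\sigma|\ge6$.

Take a compactly supported cutoff $\zeta$ with values in $[0,1]$, equal to $1$ on $[-6,6]$, with $|\zeta'|,|\zeta''|\le\eta$. For $W=\zeta(\tau)\zeta(\sigma)W^\eta$, there are three cases:

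- If $|\tau|,|\sigma|\le6$, then $G=T^\eta N^\eta$.
- If $|\tau|\le6\le|\sigma|$, then $G$ is a positive multiple of $b_3$.
- If $|\tau|\ge6$, then $G-b_3$ and $\partial_\tau G$ are $O(\eta)$.

Thus $G\ne0$, the map $\hat G$ is uniformly close to $N$, and $|\partial_\tau\hat G|\le1+o(1)$. For fixed $\ell\in(1,c/c_1)$ and small $\eta$, the map $W_\ell$ satisfies (6). Replacing $\sigma$ by $-\sigma$ reverses the degree. ∎

The error of a flip is proportional to the commanded thrust at its location. The next lemma keeps this thrust close to $\Lambda$ or below it.

**Lemma 3.** *Let $v_d$ be nondegenerate and $\Lambda'>\Lambda$. There are finitely many disjoint smooth embedded arcs in $\{|a|<\Lambda'\}$ such that:*

1. *every free-fall point in $\mathcal C$ is an endpoint of one arc, and $a$ has no other zeros on the arcs;*
2. *each arc joins two such points of opposite index, or joins one of them to a point outside $\mathcal C$;*
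3. *along each arc, $v_d$ and the tangent are linearly independent.*

*Proof.* Let $O$ be a component of $\{p\in\mathcal C:|a(p)|<\Lambda'\}$ containing a free-fall point. It is a connected three-manifold, possibly with boundary.

If $O$ meets $\partial\mathcal C$, join its free-fall points to distinct points of $O\cap\partial\mathcal C$ where $v_d\ne0$. Let the arcs arrive transversally, and prolong them slightly.

Otherwise, fix $r\in(\Lambda,\Lambda')$. The open set $U=O\cap\{|a|<r\}$ has compact closure in $O\subset\operatorname{int}\mathcal C$, and $|a|=r>\Lambda$ on $\partial U$. Thus $\deg(a,U,0)=0$. The free-fall points in $O$ can therefore be joined within $O$ in pairs of opposite index.

Choose the tangents at the endpoints to be independent of $v_d$. In dimension three, generic arcs are embedded, are disjoint, and avoid a given finite set in their interiors. We use this to avoid the zeros of $a$ and $v_d$. Where $v_d\ne0$, tangency to $v_d$ has codimension two in the space of $1$-jets of curves. Jet transversality removes it by a further small perturbation. ∎

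The last lemma terminates a tube of flips at a linear zero. We write $\xi=(\tau,\sigma,\rho)$.

**Lemma 4.** *Let $M$ be an invertible matrix with $Mb_3=f_0Q_0b_3$, where $f_0>0$ and $Q_0\in\mathrm{SO}(3)$. Let $W$ satisfy (6) with $\deg\hat G=-\operatorname{sgn}\det M$. For every sufficiently large $L$, there is a smooth $Z:\mathbb R^3\to\mathbb R^3$ such that*
$$
Z(\xi)=\rho_+f_0Q_0W_L(\tau,\sigma)\quad\text{outside a compact set,}
$$
*and $H:=M\xi+\partial_\tau Z$ satisfies $H\neq0$ and $|\partial_\tau\hat H|<1$ everywhere.*

*Proof.* Let $Z_1=j(\rho)f_0Q_0W$, where $j$ is smooth and equals $\rho_+$ for $|\rho|\ge1$. Put $H_1=M\xi+\partial_\tau Z_1$. Outside $\operatorname{supp}W\times[-1,\infty)$, we have $H_1=M\xi$. On that set,
$$
H_1=\rho f_0Q_0G+O(1).
$$
Hence there are $k,K>0$ such that $|H_1|\ge k|\xi|$ and $|\partial_\tau H_1|\le K|\xi|$ for large $|\xi|$.

On the boundary of a large cube centered at the origin, $H_1$ differs from $M\xi$ only on a disc of fixed size in the top face. On that disc, the direction of $M\xi$ is nearly constant, while $\hat H_1$ is nearly $Q_0\hat G$. The degree of $\hat H_1$ on the boundary is therefore $\operatorname{sgn}\det M+\deg\hat G=0$. By Hopf's theorem and smoothing, there is a smooth nonvanishing $H_2$ that equals $H_1$ outside a compact set.

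Let $\zeta$ be a bump function with integral one, and define
$$
H(\xi)=H_2(\xi)-\zeta(\tau-S)\int_{\mathbb R}(H_2-H_1)(\tau',\sigma,\rho)\,d\tau' .
$$
The correction is bounded independently of $S$, whereas $|H_2|$ grows linearly. Thus $H\ne0$ for large $S$. The difference $H-H_1$ has compact support and zero integral along every $\tau$-line. Hence
$$
Z=Z_1+\int_{-\infty}^\tau(H-H_1)\,d\tau'
$$
equals $Z_1$ outside a compact set and satisfies $M\xi+\partial_\tau Z=H$.

Finally, $|\partial_\tau\hat H|\le|\partial_\tau H|/|H|$ is bounded by some $L_0$. Replacing $Z(\xi)$ by $L^2Z(\xi/L)$ replaces $H(\xi)$ by $LH(\xi/L)$. Every $L>L_0$ gives the claim. ∎

We now assemble these pieces to obtain the main result.

**Theorem 2.** *If $v_d$ is nondegenerate, then*
$$
\lim_{\Omega\to\infty}\Omega\,E(\Omega)=c_*\Lambda. \tag{8}
$$
*Moreover, let $c>c_*$ and $\Lambda'>\Lambda$. For all large $\Omega$, there is an $\Omega$-flyable field $u$, with tilt rate strictly below $\Omega$ on $\mathcal C$, such that $|u-v_d|\le c\Lambda'/\Omega$. It equals $v_d$ outside an $O(1/\Omega)$-neighborhood of finitely many fixed arcs. Its thrust $|F_u|$ on $\mathcal C$ is bounded independently of $\Omega$.*

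*Proof.* Fix an enclosure $U$. If $u$ is $\Omega$-flyable and $\max_{\mathcal C}|u-v_d|\le1$, then for large $\Omega$ its integral curves from $\overline U$ stay in $\mathcal C$ for time $2\pi/\Omega$. Theorem 1 applies to these flights. Taking the supremum over $U$ gives $\liminf\Omega E(\Omega)\ge c_*\Lambda$. It remains to construct $u$. Put $\varepsilon=1/\Omega$.

**Step 1: Coordinates.** Let $\gamma:[0,1]\to\mathbb R^3$ be an arc from Lemma 3, starting at a free-fall point, and extend it slightly at both ends. Assign coordinates $x=(s,z,r)$ to the point obtained by flowing along $v_d$ for time $s$ from
$$
\gamma(r)+z\,\gamma'(r)\times v_d(\gamma(r)).
$$
These are positively oriented coordinates near the arc, in which $v_d=\partial_s$. The values of all vector-valued functions keep their Cartesian components.

Since the zeros of $a$ are nondegenerate, we can write
$$
a(\gamma(r))=f(r)Q(r)b_3,
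$$
with $f=|a\circ\gamma|$ and $Q\in\mathrm{SO}(3)$ smooth on $[0,1]$. Let $M$ be the Jacobian of $a$ with respect to $x$ at $x=0$. Then $Mb_3=f_0Q_0b_3$, where $f_0=f'(0)>0$ and $Q_0=Q(0)$. Take $W$ from Lemma 2 with $\deg\hat G=-\operatorname{sgn}\det M$.

If $\gamma(1)$ is also a free-fall point, use the coordinates $(s,z,1-r)$ there. Both the orientation and the index are reversed, so the same $W$ satisfies the hypothesis of Lemma 4 at that end. Fix $L\ge1$ large enough for both ends.

**Step 2: The perturbation.** Choose a smooth $\ell:[0,1]\to[1,L]$ that equals $L$ near the free-fall endpoints and equals $1$ wherever $f\ge\Lambda'/L$. Then $\ell f\le\Lambda'$. For $0\le r\le1$, set
$$
w(x)=\varepsilon f(r)Q(r)\,W_{\ell(r)}(s/\varepsilon,z/\varepsilon), \tag{9}
$$
and set $w=0$ elsewhere.

Near $r=0$, write $f(r)Q(r)=rf_0P(r)Q_0$, where $P$ is a smooth matrix function on a neighborhood of zero and $P(0)=I$. Near that endpoint, replace (9) by
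$$
w(x)=\varepsilon^2P(r)Z(x/\varepsilon). \tag{10}
$$
By Lemma 4, this changes $w$ only in a ball of radius $O(\varepsilon)$, which we call a *cap*. Treat a second free-fall endpoint in the same way. At an endpoint outside $\mathcal C$, cut $w$ off outside $\mathcal C$.

Do this for every arc, and let $u=v_d+w$. For small $\varepsilon$, the supports are disjoint, $u$ is smooth, and $|w|\le\varepsilon c\Lambda'$. With $d:=|a|+\varepsilon$, formulas (9) and (10) give the pointwise bounds
$$
|D^kw|\le K\,d\,\varepsilon^{1-k},\qquad k=0,1,2, \tag{11}
$$
on $\mathcal C$, with $K$ independent of $\varepsilon$.

**Step 3: Flyability.** In each chart, put $\tilde F=a+\partial_sw$. Then
$$
F_u=\tilde F+Dv_d\,w+Dw\,w .
$$
By (11), $F_u$ is uniformly bounded, and
$$
(F_u,\ \varepsilon DF_u\,u)=(\tilde F,\ \varepsilon\partial_s\tilde F)+O(\varepsilon d). \tag{12}
$$
It suffices to show that, for small $\varepsilon$, the left side belongs everywhere on $\mathcal C$ to the open cone
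$$
\mathcal K=\{(X,Y):|X\times Y|<|X|^2\}.
$$
Suppose this fails at points $p_i\to p_\infty$ in $\mathcal C$, for values $\varepsilon_i\to0$. The point $p_\infty$ must lie on an arc, since otherwise $a\ne0$ and eventually $u=v_d$ near it. Let $x_i=(s_i,z_i,r_i)$ be the coordinates of $p_i$. We show that the values of $d^{-1}(\tilde F,\varepsilon\partial_s\tilde F)$ at these points have a subsequential limit in $\mathcal K$. By (12), this is a contradiction. After passing to a subsequence, one of three cases occurs.

- *The ratio $|a(p_i)|/\varepsilon_i$ is bounded.* Then $p_\infty$ is a free-fall endpoint. In the coordinates centered there, we may assume $x_i/\varepsilon_i\to\xi$. By (10), the limit is $(H,\partial_\tau H)(\xi)/(1+|M\xi|)$. It lies in $\mathcal K$ by Lemma 4.
- *The ratio tends to infinity and $p_i\notin\operatorname{supp}w$.* A subsequential limit is $(X,0)$ with $|X|=1$.
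- *The ratio tends to infinity and $p_i\in\operatorname{supp}w$.* Then $p_i$ is eventually outside the caps, $(s_i,z_i)/\varepsilon_i$ is bounded, and $a(p_i)=f(r_i)Q(r_i)b_3+O(\varepsilon_i)$. By (9), a subsequential limit has the form $(QG,\ell^{-1}Q\,\partial_\tau G)$ with $\ell\ge1$. It lies in $\mathcal K$ by (6).

This proves the assertions about $u$. Letting $c\downarrow c_*$ and $\Lambda'\downarrow\Lambda$ gives (8). ∎

### C. Individual Flights

The cost in (8) comes from serving all initial positions continuously. It disappears at leading order when the flights may be chosen separately.

**Proposition 1.** *Let $v_d$ be nondegenerate. There is a constant $K$ such that, for all large $\Omega$, every $q\in\mathcal C$ is the initial position of an $\Omega$-flight with $|v-v_d(p)|\le K/\Omega^2$ for as long as it remains in $\mathcal C$.*

*Proof.* Use the field $u$ and the coordinates above. Surround each free-fall point by the coordinate cube $[-R\varepsilon,R\varepsilon]^3$. Choose $R$, independently of $\varepsilon$, so large that $w=0$ for $|s|\ge R\varepsilon/2$ in each chart, and $|a|>\varepsilon\max_{\mathcal C}|Da\,v_d|$ on $\mathcal C$ outside the cubes.

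Follow $v_d$ outside the cubes, where its tilt rate is at most $|Da\,v_d|/|a|\le\Omega$. A flow line can enter a cube only at $s=-R\varepsilon$. On entering a cube, or when starting in one, follow $u$ until $s=R\varepsilon$. The two fields agree near each switch, so the flight is smooth. During a passage, $\dot s=1+O(\varepsilon)$. Thus switches do not accumulate, and each passage lasts $O(\varepsilon)$. Along it, $d=O(\varepsilon)$, and (11) gives $|w|=O(\varepsilon^2)$. ∎

## IV. Safety-Critical Control

In this section, we combine the modified field with the dynamic extension controller of [1]. For a field $u$ and gains $k_0,k_1,k_2>0$, define
$$
e_1=v-u(p),\qquad e_2=Tn-Du(p)\,v-gb_3+\tfrac{k_1}{2}e_1 .
$$
That controller treats $T$ as a state, is smooth for $T>0$, and enforces
$$
\dot e_1=-\tfrac{k_1}2e_1+e_2,\qquad \dot e_2=-k_0e_1-\tfrac{k_2}2e_2 .
$$
Hence $V=\frac12|e_1|^2+\frac1{2k_0}|e_2|^2$ satisfies
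$$
\dot V=-\tfrac{k_1}2|e_1|^2-\tfrac{k_2}{2k_0}|e_2|^2. \tag{13}
$$
Safety is encoded through the robust control barrier function condition
$$
\nabla h\cdot u\ge-\alpha h+\beta|\nabla h|^2 . \tag{14}
$$

If $u$ has an isolated free-fall point, a solution starting just upstream with $V=0$ reaches $T=0$ in finite time. Small initial errors alone therefore cannot ensure completeness. The following theorem shows that they do suffice after an arbitrarily small change of the field.

**Theorem 3.** *Let $v_d$ satisfy (14) on $\mathcal C$ with constants $\alpha_0,\beta_0>0$. Fix $\alpha>\alpha_0$, $\beta\in(0,\beta_0)$ and $\mu>0$, and suppose that*
$$
k_1\ge\max\{\mu/\beta,\,2\alpha\},\qquad k_2\ge\alpha .
$$
*There are fields $u$, arbitrarily close to $v_d$ uniformly on $\mathcal C$, with the following property. For some $V_0>0$ depending on $u$, every closed-loop solution starting in*
$$
\mathcal S=\{(p,v,n,T):T>0,\ V\le V_0,\ V\le\mu h(p)\}
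$$
*exists for all $t\ge0$ and remains in $\mathcal S$, with $V$ decaying exponentially. The positions occurring in $\mathcal S$ are exactly those in $\mathcal C$.*

*If $v_d$ is nondegenerate, one may take the field of Theorem 2 for any sufficiently large $\Omega$, and choose $V_0$ so that these solutions are $\Omega$-flights.*

*Proof.* On $\mathcal C$,
$$
\nabla h\cdot v_d+\alpha h-\beta|\nabla h|^2\ge(\alpha-\alpha_0)h+(\beta_0-\beta)|\nabla h|^2>0,
$$
because zero is a regular value of $h$. Every sufficiently close field therefore satisfies (14) strictly on $\mathcal C$, and hence on a neighborhood of $\mathcal C$. By Lemma 1 and Theorem 2, we can choose such a field with $F_u\ne0$ on $\mathcal C$.

We have
$$
Tn=F_u(p)+\big(Du(p)-\tfrac{k_1}2I\big)e_1+e_2 .
$$
For small $V_0$, it follows that $T\ge\frac12\min_{\mathcal C}|F_u|$ on $\mathcal S$. Thus $\mathcal S$ is a compact subset of the controller's domain. It contains a state with $V=0$ over every $p\in\mathcal C$.

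We now use the barrier $B=h-V/\mu$ of [1]. For $p$ near $\mathcal C$, equations (13) and (14) and Young's inequality give
$$
\dot B\ge-\alpha h+\Big(\frac{k_1}{2\mu}-\frac1{4\beta}\Big)|e_1|^2+\frac{k_2}{2k_0\mu}|e_2|^2\ge-\alpha B .
$$
Together with (13), this makes $\mathcal S$ forward invariant and gives exponential decay. Compactness gives completeness.

For the field of Theorem 2, the closed-loop tilt rate is strictly below $\Omega$ on the compact set $\{V=0,\ p\in\mathcal C\}$. By continuity, the same holds on $\mathcal S$ after decreasing $V_0$. ∎

## V. Examples

This section shows that $\Lambda$ is positive for ordinary choices of the desired field.

**Linear go-to-goal field.** Let $v_d=-\lambda p$ with $\lambda>0$, and let $h=R^2-|p|^2$. Condition (14) holds with $\beta=\lambda/2$. Here $a=\lambda^2p+gb_3$, so there is one free-fall point, at distance $g/\lambda^2$ below the goal.

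Suppose $\lambda^2R>g$. The boundary of every enclosure meets the segment from this point to the bottom of $\mathcal C$, so $\Lambda\le\lambda^2R-g$. Balls centered at the free-fall point approach this value. Theorem 2 gives
$$
E(\Omega)=\frac{c_*(\lambda^2R-g)+o(1)}{\Omega}.
$$
With a stationary goal and the gain $\lambda=2.5\ \mathrm{s}^{-1}$ used in the flight tests of [1], the free-fall point lies about $1.57$ m below the goal. Enlarging $\mathcal C$ creates no further free-fall points, yet the leading coefficient grows linearly with $R$.

**High-gain fields.** Let $u_0$ have a zero $p_0\in\operatorname{int}\mathcal C$ with invertible Jacobian $J$, and let $v_d=\lambda u_0$. Since
$$
Du_0\,u_0=J^2(p-p_0)+O(|p-p_0|^2),
$$
this map has degree one on a small ball about $p_0$, and norm at least some $k>0$ on its boundary. The ball is an enclosure for $a=\lambda^2Du_0\,u_0+gb_3$ once $k\lambda^2>g$. Thus $\Lambda\ge k\lambda^2-g$. At high gain, every such goal or saddle forces the lower bound of Theorem 1.

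## VI. Conclusion

We determined the asymptotic distance from a nondegenerate, time-invariant desired field on a compact set to the fields that a rate-limited quadrotor can follow exactly. The leading term is the product of a universal flip constant and a topological thrust level, divided by the rate limit. The modified fields retain barrier-based safety and give complete solutions from small tracking errors. The matching upper bound remains open for degenerate or time-varying fields, as does the sharp constant under a prescribed thrust ceiling.
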